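# The Optimal Number of Adaptively Chosen Group Comparisons for Ranking Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many group comparisons are needed to rank $k$ individuals when teams of at most $r$ members may be chosen adaptively. Abilities add up within a team, the noise is logistic, and only the winner is observed. Let $\Delta_s$ be the distance from the ability of individual $s$ to the nearest other ability. For error probability $1/k$, $k\ge256$, and any real abilities with gaps at least $2^{-k}$, the number of games needed under the worst labeling has order

$$\Big(k+\max_s\Delta_s^{-2}+\frac1r\sum_s\Delta_s^{-2}\Big)\log k .$$

One procedure attains this bound without knowing the gaps or the range of the abilities. It also handles unknown symmetric noise, given an upper bound and a positive lower envelope for the density that are independent of team size. Thus one game can do the work of order $r$ paired comparisons. With gaps $k^{-1/2}$, large teams reduce the cost from order $k^2\log k$ to order $k\log k$. The bound also holds for teams of exactly $r$ members if the abilities have a known bounded range and $k\ge8r$. For ranking to an accuracy finer than $r^{-1/2}$, every schedule fixed in advance loses a factor of order at least $\sqrt r$ in the worst case.

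**Keywords:** ranking, group comparison, Bradley-Terry model, matchmaking, sample complexity

## 1. Introduction

We study the cost of ranking individuals who compete in teams. The result of a team game is one bit, shared by all participants, so it appears to be poorer evidence than the result of a game between two individuals. On the other hand, that bit depends on everyone who played. An organizer who selects the teams, as an online game server does, may hope to learn about many individuals at once. The question is how far this hope is justified.

For paired comparisons the cost is well understood. Under the model of Bradley and Terry (1952), individuals have abilities $v_1,\dots,v_k$, and $s$ beats $t$ with probability $e^{v_s}/(e^{v_s}+e^{v_t})$. Define

$$\Delta_s\equiv\min_{t\ne s}|v_s-v_t|,\qquad \Delta\equiv\min_s\Delta_s .$$

Following Feige et al. (1994) and Falahatgar et al. (2018), Ren et al. (2019) obtained bounds for each instance. When all $\Delta_s\le1$ and the error probability is $1/k$, the number of comparisons has order

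$$\sum_s\Delta_s^{-2}\log k, \tag{1}$$

apart from an iterated logarithm of the gaps. They also showed that, under the multinomial logit model, observing the best member of a larger set does not improve (1). Saha and Gopalan (2019) reached a similar conclusion for approximate ranking.

For two disjoint teams $I^+$ and $I^-$, Huang et al. (2006) considered

$$P(I^+\text{ beats }I^-)=\frac{\sum_{s\in I^+}e^{v_s}}{\sum_{s\in I^+\cup I^-}e^{v_s}}. \tag{2}$$

Huang et al. (2008) then introduced the model on which we build:

$$P(I^+\text{ beats }I^-)=\frac{e^{T^+}}{e^{T^+}+e^{T^-}},\qquad T^\pm\equiv\sum_{s\in I^\pm}v_s . \tag{3}$$

They gave convex estimation methods and a rank condition on the schedule for uniqueness of the estimate. That condition calls for changing team memberships. It leaves open which teams should play and how many games are required.

Several lines of work bear on these questions. If score differences are observed, the problem resembles a weighing design, where weighing many objects together is known to save measurements (Hotelling, 1944; Rejwan and Mansour, 2020). Binary outcomes obstruct this saving: two large random teams usually differ so much that no single member affects the result. Hsu and Mazumdar (2024) quantify the corresponding effect in logistic regression with normal covariates. General methods for logistic bandits, such as that of Jun et al. (2021), assume a known link. Their bounds include the reciprocal of its smallest slope, which under (3) is exponential in the largest value of $|T^+-T^-|$.

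The closest work on adaptive team selection is that of Cohen et al. (2021), who seek a winning team without assuming additivity. In the noisy case they use four team games to simulate one comparison of one pair. We are not aware of a published method that gains a factor proportional to the team size from binary outcomes.

We show that under (3) the sum in (1) can be divided by the team size, until it meets the cost of noiseless sorting or of separating the closest pair. No further saving is possible. Section 2 states this result for a class of models containing (3). Section 3 constructs random comparisons that are balanced with respect to given weights. Section 4 shows how to learn such weights and then use each game for many pairs at once. Section 5 treats teams of fixed size and compares schedules, outcome types and models. Section 6 concludes. Proofs are in the appendices.

## 2. The Number of Comparisons

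As in Huang et al. (2008), we encode a comparison by $\mathbf g\in\{1,0,-1\}^k$, with $1$ on $I^+$ and $-1$ on $I^-$. Each team has at most $r$ members, where $1\le r\le k/2$. The outcome $Y$ is $1$ if $I^+$ wins and $-1$ otherwise. Given everything that happened earlier,

$$P(Y=1)=F_j(\mathbf g^T\mathbf v),$$

where $j$ is the number of participants. We write $\Psi\equiv2F_j-1$, suppressing $j$. Upper bounds use the following condition.

**(A)** Each $F_j:R\to[0,1]$ is differentiable, $F_j(-x)=1-F_j(x)$, and $a(|x|)\le F_j'(x)\le b$. Here $a$ is positive and non-increasing, and neither $a$ nor $b$ depends on $j$.

Our procedure is given $a$ and $b$, but not $F_j$. Lower bounds allow the $F_j$ to be known. They use a condition on the Kullback-Leibler divergence kl between Bernoulli distributions.

**(B)** $\mathrm{kl}(F_j(x),F_j(y))\le b'(x-y)^2$ for all $j,x,y$.

Model (3) satisfies both conditions, with $b'=1/8$. So does the standard normal distribution function, with $b'=1/2$.

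Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a,b,b'$ and may change between occurrences. The norm $\|\cdot\|$ is Euclidean. Define

$$H_r(\mathbf v)\equiv\frac1{\Delta^2}+\frac1r\sum_{s=1}^k\frac1{\Delta_s^2},\qquad L\equiv\log\frac k\delta,\qquad 0<\delta<\frac12 .$$

A procedure is *$\delta$-correct* if, for every $\mathbf v$ with distinct entries, it returns the true ranking with probability at least $1-\delta$. A ranking is *$\epsilon$-accurate* if it correctly orders every pair whose abilities differ by at least $\epsilon$.

**Theorem 1** *Assume (A).*

*(a) For every $\mathbf v\in R^k$ with distinct entries, with probability at least $1-\delta$, Algorithm 2 returns the true ranking after at most*

$$C\big(k+H_r(\mathbf v)\big)\big(L+\log\log(3+1/\Delta)\big) \tag{4}$$

*games. The two teams in each game have equal size.*

*(b) Given $0<\epsilon\le1$, a variant uses at most $C(k+k/(r\epsilon^2))L$ games. For every $\mathbf v\in R^k$, it returns an $\epsilon$-accurate ranking with probability at least $1-\delta$.*

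The proof is developed in Sections 3 and 4 and completed in Appendix F. The converse applies even to procedures designed for a particular set of ability values.

**Theorem 2** *Assume (B), let $\delta\le2^{-8}$, and let $\mathbf v$ have distinct entries. Suppose that on every relabeling of $\mathbf v$, a $\delta$-correct procedure stops within $m$ games with probability at least $1/2$. Then*

$$m\ge\max\Big\{\log_2\frac{k!}4,\ \frac{H_r(\mathbf v)}{24b'}\log\frac1\delta\Big\}.$$

Appendix A gives the proof. Let $m_r^*(\mathbf v)$ be the least such $m$ over all $(1/k)$-correct procedures. The two theorems together give our main result.

**Corollary 3** *Under (A) and (B), if $k\ge256$ and $\Delta\ge2^{-k}$, then*

$$c\big(k+H_r(\mathbf v)\big)\log k\le m_r^*(\mathbf v)\le C\big(k+H_r(\mathbf v)\big)\log k .$$

*For model (3) the constants are universal.*

For example, let the abilities be $1/\sqrt k,2/\sqrt k,\dots,\sqrt k$. Then $m_r^*$ has order $(k^2/r)\log k$ for every $r$. With $r=\lfloor k/2\rfloor$, the cost has the same order as sorting without noise.

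## 3. Balanced Random Comparisons

A useful comparison must be close, so that one member can affect the result. It must also be random enough to separate the members' effects. This section shows that both requirements can be met.

### 3.1 Drawing Two Teams

A *cluster* is a set of individuals whose abilities differ by at most one. Fix a family of disjoint clusters, each with at least two members. Let $A$ be their union and put $N\equiv\sum_U\lfloor|U|/2\rfloor$, where $U$ ranges over the clusters. Then $2N\le|A|\le3N$.

A vector in $R^A$ is *centered* if it sums to zero on every cluster. Let $\mathbf u$ be the vector of abilities minus their cluster means. It is centered and $\|\mathbf u\|_\infty\le1$.

For $1\le n\le N$, put $p\equiv n/N$ and define a distribution $\mathcal D_n$ on comparisons:

1. Independently in each cluster, pair the members uniformly at random, leaving one unpaired if the size is odd.
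2. Choose $n$ of the $N$ pairs uniformly at random.
3. Independently for each chosen pair, let both members sit out with probability $1/2$. Otherwise put them on opposite teams in random order.

The resulting $\mathbf g$ is centered, so $\mathbf g^T\mathbf v=\mathbf g^T\mathbf u$. Its distribution is unchanged when two members of a cluster are exchanged. If $\mathbf g=\mathbf 0$, a fair coin replaces the game.

### 3.2 Conditioning on Balance

For centered weights $\mathbf w$ with $\|\mathbf w\|_\infty\le1$, let $\mathcal D_{n,\mathbf w}$ be $\mathcal D_n$ conditioned on

$$|\mathbf g^T\mathbf w|\le5. \tag{5}$$

We sample it by redrawing until (5) holds, as in rerandomization (Morgan and Rubin, 2012). Rejected draws cost no games. Write $P,E$ for $\mathcal D_n$ and $P_{\mathbf w},E_{\mathbf w}$ for $\mathcal D_{n,\mathbf w}$. For distinct $s,t$ in one cluster, let

$$Z_{st}\equiv\sum_{i\ne s,t}g_iw_i$$

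be the predicted imbalance among the other individuals.

**Lemma 4** *Let $S\equiv1+\sqrt p\|\mathbf w\|$, and let $\mathbf d$ be centered with $\|\mathbf d\|_\infty\le2$. The following hold with absolute constants $c,C$.*

*(i) $c/S\le P(|\mathbf g^T\mathbf w|\le5)\le C/S$.*

*(ii) $E_{\mathbf w}(\mathbf g^T\mathbf y)^2\le Cp\|\mathbf y\|^2$ for all $\mathbf y\in R^A$.*

*(iii) If $\mathbf d\neq\mathbf 0$ and $|\mathbf w^T\mathbf d|\le(1-\gamma)\|\mathbf w\|\|\mathbf d\|$ with $0<\gamma\le1$, then for $z\ge4$,*

$$P_{\mathbf w}(|\mathbf g^T\mathbf d|\le z)\le\frac{Cz}{\gamma\sqrt p\|\mathbf d\|}.$$

*(iv) If $\sqrt p\|\mathbf d\|\le K$, then for distinct $s,t$ in one cluster,*

$$P_{\mathbf w}\big(g_s\ne g_t,\ |Z_{st}|\le3,\ |\mathbf g^T\mathbf d|\le9\big)\ge c_Kp,$$

*where $c_K>0$ depends only on $K$.*

See Appendix B for the proof. By (i), sampling takes $O(\sqrt n)$ draws on average. Although (5) can be a rare event, parts (ii)–(iv) lose no factor of $S$. This is what makes the full saving possible.

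## 4. Ranking by Balanced Comparisons

### 4.1 Forming Clusters

We first remove the dependence on the range of abilities. Coarse grouping around reference individuals is familiar from paired comparisons (Falahatgar et al., 2018; Chierichetti et al., 2026).

**Lemma 5** *Assume (A). With at most $CkL$ paired comparisons, one can find at most $C$ families of sets such that, with probability at least $1-\delta$, each family consists of disjoint clusters, and every pair not contained in a common cluster has been correctly ordered.*

Appendix C contains the construction.

### 4.2 Learning to Balance

Fix one family and take $n=\min(r,N)$. We seek weights for which (5) produces games that are actually close. Since $F_j$ is unknown, we aim only at a multiple of $\mathbf u$.

The basic statistic is the vector of net wins per game,

$$\hat{\mathbf V}\equiv\frac1m\sum_{i=1}^mY_i\mathbf g_i,\qquad m=\lceil C(N+\sqrt N L)\rceil, \tag{6}$$

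computed each time from new games. Averaging of this kind is used by Servedio (1999). Sampling near the current decision boundary comes from active learning of halfspaces (Balcan et al., 2007; Yan and Zhang, 2017). Lemma 4 replaces the assumptions on continuous covariates made there. The constants below are specified in Appendix D.

**Algorithm 1**

1. For $n'=1,2,4,\dots$, ending with $n'=n$, put $p'=n'/N$ and compute $\hat{\mathbf V}$ under $\mathcal D_{n'}$. Leave the loop as soon as $\|\hat{\mathbf V}\|\ge c_1\sqrt{p'}/2$. If this never happens, return $\mathbf w=\mathbf 0$.
2. Put $\mathbf q=\hat{\mathbf V}/\|\hat{\mathbf V}\|$, $\nu=\sigma_0/\sqrt{p'}$, $R=2\nu$, and
$$\mathcal K=\{\mathbf w\text{ centered}:\ \|\mathbf w\|_\infty\le1,\ \|\mathbf w\|\le\nu,\ \mathbf q^T\mathbf w=c_0\nu\}.$$
Choose any $\mathbf w\in\mathcal K$. Return $\mathbf 0$ if $\mathcal K$ is empty.
3. While $\sqrt pR>2K_0$:

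   (a) Compute $\hat{\mathbf V}$ under $\mathcal D_{n,\mathbf w}$.

   (b) Replace $\mathbf w$ by the Euclidean projection of $\mathbf w+\eta R\hat{\mathbf V}/\sqrt p$ onto the convex set $\mathcal K$. Then replace $R$ by $\lambda R$.
4. Return $\mathbf w$.

Step 1 enlarges the teams until their imbalance becomes visible. This gives the length and direction of $\mathbf u$ roughly. The hyperplane in Step 2 then fixes the scale of the weights, about which balanced games say little.

**Lemma 6** *Assume (A). Algorithm 1 uses at most $CNL$ games and returns a centered $\mathbf w$ with $\|\mathbf w\|_\infty\le1$. There is a constant $K$ such that, with probability at least $1-\delta/2$,*

$$\sqrt p\,\|\beta\mathbf u-\mathbf w\|\le K\quad\text{for some }\beta\in[1/K,1]. \tag{7}$$

The proof occupies Appendix D.

### 4.3 Ordering All Pairs from the Same Games

Condition (7) controls only an average error, so sorting the weights would not suffice. Instead we play further games under $\mathcal D_{n,\mathbf w}$. For each pair $s,t$ in a cluster, we average

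$$\zeta_{st}\equiv(g_s-g_t)\,Y\,1\{|Z_{st}|\le3\}. \tag{8}$$

Thus $s$ and $t$ are compared by their net wins in those games where *the other participants* were predicted to be balanced.

The event $|Z_{st}|\le3$ implies (5) wherever $s$ and $t$ are placed. On this event the schedule therefore treats them exactly symmetrically, even if their weights are wrong. Consequently the mean of (8) cannot have the wrong sign. Condition (7) is needed only to make that mean large enough.

**Lemma 7** *Assume (A) and let $0<\epsilon\le1$. Algorithm 1, followed by thresholding the averages of (8), uses at most*

$$CL\Big(|A|+\frac{1+|A|/r}{\epsilon^2}\Big)$$

*games. With probability at least $1-\delta$, every order that it declares is correct, and it declares an order for every pair in a common cluster whose abilities differ by at least $\epsilon$.*

The threshold and the proof are in Appendix E.

### 4.4 The Complete Procedure

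We adapt to the gaps by successive elimination (Even-Dar et al., 2006).

**Algorithm 2**

1. Apply Lemma 5 with error probability $\delta/2$. Let $f$ be the number of families.
2. For each family, repeat for $j=0,1,\dots$:

   (a) Remove individuals whose order relative to every other member of their cluster has been declared. Stop if nobody remains.

   (b) Apply Lemma 7 to the remaining clusters with
$$\epsilon_j=\frac{2^{-j}}{\sqrt r},\qquad \delta_j=\frac{\delta}{4f(j+1)^2}.$$
3. Return a ranking that agrees with all declared orders, or any ranking if they conflict.

## 5. Properties of Different Settings

### 5.1 Teams of Fixed Size

Algorithm 2 varies the team size, which many games do not permit. For bounded abilities, small teams can be completed by reserves that have been balanced beforehand.

**Theorem 8** *Assume (A) and $k\ge8r$. Suppose the abilities are distinct and any two differ by less than a known number $D$. Then the guarantee of Theorem 1(a) can be achieved with exactly $r$ members on every team. The constant in (4) now also depends on $D$.*

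This is proved in Appendix G. The alternatives used in Appendix A remain within the range restriction, so the lower bound of Theorem 2 applies here as well.

### 5.2 Comparing Batch and Adaptive Schedules

Huang et al. (2008) estimate abilities after all games have been played. If the schedule is also chosen without seeing any outcomes, no estimator obtains the full saving.

**Theorem 9** *Consider model (3), with $\epsilon\le1/2$ and $\delta\le2^{-8}$. Suppose $m$ comparisons with teams of size at most $r$ are chosen in advance, possibly at random. If they yield an $\epsilon$-accurate ranking with probability at least $1-\delta$ for every $\mathbf v\in[0,1]^k$, then*

$$m\ge\frac{ck}{\sqrt r\,\epsilon^2}\log\frac1\delta .$$

See Appendix H. For $\delta=1/k$ and $\epsilon\le r^{-1/2}$, this exceeds the bound of Theorem 1(b) by a factor of order $\sqrt r$.

### 5.3 Comparing Outcome Types and Models

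Huang et al. (2008) ask how binary and scored outcomes are related, and compare (3) with (2) experimentally. The argument for Theorem 2 gives answers in terms of the number of games.

**Claim 10** *Let $\delta$, $\mathbf v$ and $m$ be as in Theorem 2, with the outcome model changed as follows.*

*(a) If a game reveals $T^+-T^-$ plus standard normal noise, then $m\ge cH_r(\mathbf v)\log(1/\delta)$.*

*(b) Under model (2), or if $F_j(x)=\Phi(x/\sqrt j)$ with $\Phi$ the standard normal distribution function, then for every $r$,*

$$m\ge c\log(1/\delta)\sum_{s:\Delta_s\le1}\Delta_s^{-2}.$$

Appendix I has the proof. By (a), in the setting of Corollary 3 with $H_r(\mathbf v)\ge k$, observing scores saves at most a constant factor over observing their signs. By (b), the saving from teams depends on the model. It disappears under (2). It also disappears when each participant contributes independent normal noise, as in TrueSkill (Herbrich et al., 2007).

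## 6. Conclusions

For additive abilities and noise that does not grow with the teams, we have determined the number of adaptively chosen games needed for ranking. Under the conditions of Corollary 3, the answer is tight up to constants for each set of abilities and each team size. The method uses approximate weights to arrange close games and an exact symmetry to decide the ranking.

We have not optimized the constants or tested the procedure on data. We do not claim that the term $k\log(k/\delta)$ is optimal when $\delta$ is much smaller than any power of $1/k$. The best use of a limited number of adaptive rounds is another question left for future work.

## Appendix A. Proof of Theorem 2

We use the usual change of measure (Kaufmann et al., 2016). Let $\mathcal E$ be the event that the procedure stops within $m$ games and returns the ranking of $\mathbf v$. Under $\mathbf v$, its probability is at least $1/2-\delta\ge1/4$.

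Fix $s$. Obtain $\mathbf v'$ by moving $v_s$ just past its nearest neighbor, through a distance $\theta>\Delta_s$, keeping the entries distinct. Under $\mathbf v'$ the probability of $\mathcal E$ is at most $\delta$. Let $N_s$ count the games involving $s$ among the first $m$. The chain rule, (B), and data processing give

$$b'\theta^2E_{\mathbf v}N_s\ \ge\ \frac14\log\frac1\delta-\log2\ \ge\ \frac18\log\frac1\delta . \tag{9}$$

Let $\theta\downarrow\Delta_s$. Since $N_s\le m$ and $\sum_sN_s\le2rm$, we get $3m\ge H_r(\mathbf v)\log(1/\delta)/(8b')$.

Next relabel $\mathbf v$ uniformly at random. For each value of its internal randomness, the procedure can return at most $2^m$ different rankings within $m$ games. The true ranking is uniform and independent of that randomness. Hence $1/4\le2^m/k!$. ∎

## Appendix B. Proof of Lemma 4

### B.1 Characteristic Functions

Let $\mathcal M$ be the set of all $N$ pairs and $J$ the set of chosen pairs. Orient each pair $e=(s,t)$ arbitrarily and write $y_e=y_s-y_t$. Then

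$$\Lambda(\mathbf y)\equiv E[e^{i\mathbf g^T\mathbf y}\mid J]=\prod_{e\in J}\cos^2(y_e/2)\ge0 .$$

Let $\mathcal E_s$ be the event that $s$ is in a chosen pair, so $2p/3\le P(\mathcal E_s)\le p$. Let $\Lambda_s$ be the product with the pair containing $s$ omitted. We claim that, for centered $\mathbf y$ with $\|\mathbf y\|_\infty\le1$,

$$E\Lambda(\mathbf y)\ge e^{-2p\|\mathbf y\|^2},\qquad E[\Lambda_s(\mathbf y)\mid\mathcal E_s]\ge e^{-2p\|\mathbf y\|^2}, \tag{10}$$

$$E\Lambda(\mathbf y)\le e^{-p\|\mathbf y\|^2/24},\qquad E[\Lambda(\mathbf y)1_{\mathcal E_s}]\le4p\,e^{-p\|\mathbf y\|^2/24}. \tag{11}$$

For $|x|\le2$ we have $e^{-x^2}\le\cos^2(x/2)\le1-x^2/6$. Put $Q=\sum_{e\in\mathcal M}y_e^2$, so $Q\le2\|\mathbf y\|^2$ and $Q\le4N$. Given $\mathcal M$, a pair is chosen with probability $p$. Given also $\mathcal E_s$, each other pair is chosen with probability $\tilde p=(n-1)/(N-1)\le p$; set $\tilde p=0$ if $N=1$. Jensen's inequality now gives (10).

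Maclaurin's inequality bounds the mean product of $n$ nonnegative numbers, sampled without replacement, by the $n$th power of the population mean. Therefore

$$E[\Lambda\mid\mathcal M]\le e^{-pQ/6},\qquad E[\Lambda\mid\mathcal M,\mathcal E_s]\le e^{-\tilde p(Q-4)/6}\le4e^{-pQ/6}.$$

The last step uses $p-\tilde p\le1/N$ and $e^{4/3}<4$. For (11), it remains to prove

$$Ee^{-pQ/6}\le e^{-p\|\mathbf y\|^2/24}. \tag{12}$$

By independence we may treat one cluster $U$ at a time. Generate its pairs as follows. Split it randomly into $U'$ and $U''$, of sizes $\ell=\lceil|U|/2\rceil$ and $h=\lfloor|U|/2\rfloor$. Then take a uniform bijection $\pi$ from $U'$ to $U''$, adding a dummy element to $U''$ if $\ell>h$.

Carlen et al. (2006, Theorem 1.1) show that for a uniform bijection and nonnegative functions $f_s$,

$$E\prod_sf_s(\pi(s))\le\prod_s\big(Ef_s(\pi(s))^2\big)^{1/2}.$$

Condition on the split and take $f_s(t)=e^{-p(y_s-y_t)^2/6}$, with value $1$ at the dummy. Since $e^{-x}\le1-x/2$ on $[0,4/3]$, the right side is at most

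$$\exp\Big(-\frac p{12\ell}\sum_{s\in U'}\sum_{t\in U''}(y_s-y_t)^2\Big).$$

With $\bar y$ the mean over $U''$, the double sum equals

$$h\sum_{s\in U'}(y_s-\bar y)^2+\ell\sum_{t\in U''}(y_t-\bar y)^2\ \ge\ h\sum_{s\in U}y_s^2,$$

because $\mathbf y$ is centered. As $h/\ell\ge1/2$, (12) follows.

### B.2 Small Boxes

We use the method of Esseen (1966). If a random vector $X$ in one or two dimensions has a nonnegative characteristic function $\phi$, then

$$P(|X_i|\le z_i\ \forall i)\ \asymp\ \Big(\prod_iz_i\Big)\int_{|\theta_i|\le1/z_i\ \forall i}\phi(\theta)\,d\theta, \tag{13}$$

where $\asymp$ means equality up to absolute factors. To see this, rescale to $z_i=1$ and let

$$W(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|\theta|)e^{i\theta x}d\theta .$$

This function is nonnegative and at least $0.9$ on $[-1,1]$. Moreover,

$$\frac1{2\pi}\int_{-\infty}^{\infty} W(\theta)e^{i\theta x}d\theta=\max(1-|x|,0)\le1\{|x|\le1\}\le W(x)/0.9 .$$

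Multiplying over coordinates and taking expectations proves (13).

### B.3 The Four Statements

*Part (i).* Apply (13) to $\mathbf g^T\mathbf w$ with $z_1=5$, and insert the first bounds of (10) and (11).

*Part (ii).* For $|\theta|\le1$ put $\tau_e=\tan(\theta w_e/10)$, so $|\tau_e|\le1$. The pairs are assigned independently given $J$, and expanding the square gives

$$E\big[(\mathbf g^T\mathbf y)^2e^{i\theta\mathbf g^T\mathbf w/5}\mid J\big]=\Lambda(\theta\mathbf w/5)\Big[\sum_{e\in J}y_e^2\frac{1+\tau_e^2}2-\Big(\sum_{e\in J}y_e\tau_e\Big)^2\Big].$$

This is real and at most $2\Lambda(\theta\mathbf w/5)\sum_sy_s^21_{\mathcal E_s}$. Bound the indicator of (5) by $W(\mathbf g^T\mathbf w/5)/0.9$ and use (11):

$$E\big[(\mathbf g^T\mathbf y)^21\{|\mathbf g^T\mathbf w|\le5\}\big]\le Cp\|\mathbf y\|^2\int_{-1}^1e^{-cp\theta^2\|\mathbf w\|^2}d\theta\le\frac{Cp\|\mathbf y\|^2}S .$$

Divide by the probability in (i).

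*Part (iii).* For $|\theta_1|\le1/5$ and $|\theta_2|\le1/z$, the vector $\mathbf y=\theta_1\mathbf w+\theta_2\mathbf d$ is centered and satisfies

$$\|\mathbf y\|_\infty\le1,\qquad\|\mathbf y\|^2\ge\gamma\big(\theta_1^2\|\mathbf w\|^2+\theta_2^2\|\mathbf d\|^2\big).$$

By (11) and (13),

$$P(|\mathbf g^T\mathbf w|\le5,\ |\mathbf g^T\mathbf d|\le z)\le\frac{Cz}{\gamma S\sqrt p\|\mathbf d\|}.$$

Again divide by the probability in (i).

*Part (iv).* Obtain $\mathbf g^\circ$ from $\mathbf g$ by setting the entries of the pairs containing $s$ or $t$ to zero. Given $\mathcal E_s$, the vector $(\mathbf g^{\circ T}\mathbf w,\mathbf g^{\circ T}\mathbf d)$ has a nonnegative characteristic function. It is at least $E[\Lambda_s(\theta_1\mathbf w+\theta_2\mathbf d)\mid\mathcal E_s]$. For $|\theta_1|,|\theta_2|\le1/3$, (10) bounds this below by $\exp(-4p\theta_1^2\|\mathbf w\|^2-K^2)$. Hence (13) gives

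$$P\big(|\mathbf g^{\circ T}\mathbf w|\le1,\ |\mathbf g^{\circ T}\mathbf d|\le1\mid\mathcal E_s\big)\ge c_K/S .$$

Given $\mathcal M$, $J$ and $\mathbf g^\circ$ with $\mathcal E_s$ holding, we have $g_s\ne g_t$ with probability at least $1/4$. Indeed, $s$ plays with probability $1/2$. If $t$ is not its partner, then independently $g_t=0$ with probability at least $1/2$.

The vectors $\mathbf g$ and $\mathbf g^\circ$ differ only at $s$, $t$ and their partners. Thus the displayed event implies $|Z_{st}|\le3$, $|\mathbf g^T\mathbf d|\le9$ and (5). Multiply by $P(\mathcal E_s)\ge2p/3$ and divide by the probability in (i). ∎

## Appendix C. Proof of Lemma 5

Here and in Appendices D, E and G, at most $Ck^2$ estimates or searches are made. We give each a failure probability $(\delta/k)^{C}$, conditional on the past, and argue on the event that all succeed. This affects only the constants multiplying $L$.

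Let $\kappa=2b/a(1)\ge2$. For a constant $x$ with $0<\kappa x\le1$, the *test at radius $x$* estimates $\Psi(v_s-v_t)$ within $bx/2$, using $CL$ games. It answers "near" if the estimate has magnitude at most $3bx$. By (A),

$$|v_s-v_t|\le x\ \Rightarrow\ \text{near}\ \Rightarrow\ |v_s-v_t|<\kappa x .$$

We also use the following consequence of Gretta and Price (2024, Theorem 1.1). Suppose at most $k+2$ coins have unknown head probabilities $0=p_0\le p_1\le\dots\le p_{\ell+1}=1$, and $0<x<1/4$ is fixed. With $O(\log(k/\delta))$ flips one can find, with probability at least $1-\delta$, an index $i$ satisfying $p_i<1/2+x$ and $p_{i+1}>1/2-x$.

Put $h=1/(4\kappa^2)$. Process the individuals in turn, keeping a sorted list of *anchors* whose abilities are more than $h$ apart. For a new individual $s$, apply the search with $x=a(1)h$ to the coins "the $i$th anchor beats $s$", adding two artificial end coins. It returns consecutive anchors $\alpha,\alpha'$, possibly missing at the ends, with

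$$v_\alpha<v_s+h,\qquad v_{\alpha'}>v_s-h .$$

Test $s$ against both at radius $h$. If either is near, attach $s$ to it. Otherwise $v_\alpha<v_s-h$ and $v_{\alpha'}>v_s+h$, so insert $s$ between them as an anchor attached to itself. Every $s$ is now within $\kappa h$ of its anchor $\alpha(s)$.

Let $M=\lceil3\kappa\rceil$. For each anchor $\alpha$, consider the individuals attached to anchors at most $M$ positions from it. Let $U_\alpha$ consist of $\alpha$ and those found near $\alpha$ at radius $2\kappa h$.

Members of $U_\alpha$ are within $2\kappa^2h=1/2$ of $\alpha$, so $U_\alpha$ is a cluster. It contains everyone within $2\kappa h$ of $\alpha$, because their anchors are within $3\kappa h$ of $\alpha$. Grouping the anchors by position modulo $2M+1$ gives $2M+1$ families of disjoint clusters.

If $s,t$ share no cluster, then $t\notin U_{\alpha(s)}$, so $|v_t-v_{\alpha(s)}|>2\kappa h$. Both $v_t-v_s$ and $v_{\alpha(t)}-v_{\alpha(s)}$ then have the sign of $v_t-v_{\alpha(s)}$. We order such pairs by their anchors. There are $O(k)$ tests and searches in all. ∎

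## Appendix D. Proof of Lemma 6

### D.1 Accuracy of Net Wins

Let $\mathbf V=E_{\mathbf w}[Y\mathbf g]$. Lemma 4(ii) gives $\|\mathbf V\|\le C\sqrt p$.

We use Talagrand's inequality in the form of Bousquet (2002). Let $X_i$ be i.i.d. mean-zero vectors with $\|X_i\|\le M$ and variance at most $\sigma^2$ in every unit direction. With probability at least $1-e^{-x}$,

$$\Big\|\sum_{i=1}^mX_i\Big\|\le2E\Big\|\sum_{i=1}^mX_i\Big\|+\sqrt{2m\sigma^2x}+2Mx .$$

For $X_i=Y_i\mathbf g_i-\mathbf V$, we may take $M=2\sqrt{2pN}$ and $\sigma^2=Cp$, and the expectation is at most $\sqrt{2pNm}$. Thus, for any constant $\iota>0$, a large enough constant in (6) ensures

$$\|\hat{\mathbf V}-\mathbf V\|\le\iota\sqrt p . \tag{14}$$

In Step 1 the same holds with $p'$ in place of $p$.

### D.2 The Initial Direction

Put $\sigma=\sqrt{p'}\|\mathbf u\|$, and let $\mathbf V$ refer to $\mathcal D_{n'}$. Since $|\Psi(x)|\le2b|x|$, the Cauchy-Schwarz inequality and Lemma 4(ii) give

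$$\|\mathbf V\|\le C_1\sigma\sqrt{p'} . \tag{15}$$

Also $x\Psi(x)\ge2a(1)\min(x^2,1)\ge a(1)(1-\cos x)$. By (11), $\mathbf u^T\mathbf V\ge a(1)(1-e^{-\sigma^2/24})$. Hence, for some $0<c_1\le C_1$,

$$\frac{\mathbf u^T\mathbf V}{\|\mathbf u\|}\ge c_1\sigma\sqrt{p'}\qquad\text{if }0<\sigma\le\sqrt3 . \tag{16}$$

Set $\sigma_0=c_1/(4C_1)$, and use $\iota=c_1\sigma_0/2\le c_1/8$ in Step 1.

Initially $\sigma\le\sqrt3$, because $\|\mathbf u\|^2\le3N$. Each repetition multiplies $\sigma$ by at most $\sqrt2$. So the first value with $\sigma\ge1$, if any, is at most $\sqrt3$. By (14) and (16), the loop is left no later than that. If it is never left early or at its last value, then $\sqrt p\|\mathbf u\|<1$, and (7) holds with $\mathbf w=\mathbf 0$ and $\beta=1$.

Otherwise (14) and (15) show that $\sigma_0\le\sigma\le\sqrt3$ at the exit. Consequently

$$\nu\le\|\mathbf u\|\le\frac{\sqrt3\nu}{\sigma_0},\qquad\mathbf q^T\mathbf u\ge c_0\|\mathbf u\|,\quad\text{where }c_0\equiv\frac{c_1\sigma_0/2}{\sqrt3C_1+c_1}.$$

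Define $\beta=c_0\nu/\mathbf q^T\mathbf u$. Then $c_0\sigma_0/\sqrt3\le\beta\le1$ and $\beta\mathbf u\in\mathcal K$.

### D.3 Progress of One Update

For $\mathbf w\in\mathcal K$, let $\mathbf d=\beta\mathbf u-\mathbf w$ and $\rho=\sqrt p\|\mathbf d\|$. Since $\mathbf q^T\mathbf d=0$ and $\mathbf q^T\mathbf w\ge c_0\|\mathbf w\|$,

$$|\mathbf w^T\mathbf d|\le\sqrt{1-c_0^2}\,\|\mathbf w\|\|\mathbf d\| .$$

Lemma 4(iii) applies with $\gamma=c_0^2/2$. It gives a constant $c_2$ such that $P_{\mathbf w}(|\mathbf g^T\mathbf d|>c_2\rho)\ge1/2$ whenever $c_2\rho\ge6$.

Now $\mathbf g^T\mathbf u=(\mathbf g^T\mathbf w+\mathbf g^T\mathbf d)/\beta$. If $|\mathbf g^T\mathbf d|\ge6$, then by (5) this has the sign of $\mathbf g^T\mathbf d$ and magnitude at least one. In that case

$$\Psi(\mathbf g^T\mathbf u)\,\mathbf g^T\mathbf d\ge2a(1)|\mathbf g^T\mathbf d| .$$

In the other case the left side is at least $-6$. Thus $\mathbf d^T\mathbf V\ge a(1)c_2\rho-6$ when $c_2\rho\ge6$.

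Put $c_3=a(1)c_2/4$ and $K_0=\max(6/c_2,3/c_3)$, and use $\iota=c_3$ in Step 3. For some $C_3\ge c_3$ we obtain

$$\|\hat{\mathbf V}\|\le C_3\sqrt p,\qquad\text{and}\qquad\mathbf d^T\hat{\mathbf V}\ge c_3\sqrt p\|\mathbf d\|\ \text{ if }\rho\ge K_0 . \tag{17}$$

### D.4 Convergence

Take $\eta=c_3/(4C_3^2)$ and $\lambda=(1-\eta c_3/2)^{1/2}\in(3/4,1)$. We show that $\|\mathbf d\|\le R$ throughout. This holds initially, and projection onto $\mathcal K$ does not increase the distance to $\beta\mathbf u$.

If $\|\mathbf d\|\le R/2$, the new distance is at most $R/2+\eta C_3R\le3R/4$. If $\|\mathbf d\|>R/2$, the loop condition gives $\rho>K_0$. By (17), the new squared distance is at most

$$R^2-\eta c_3R^2+\eta^2C_3^2R^2\le\lambda^2R^2 .$$

At termination, (7) therefore holds with $K=\max\{1,2K_0,\sqrt3/(c_0\sigma_0)\}$.

Initially $\sqrt pR=2\sigma_0\sqrt{n/n'}\le\sqrt n$. So both loops have $O(\log 2N)$ repetitions, and the number of games is at most $C\log(2N)(N+\sqrt NL)\le CNL$. ∎

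## Appendix E. Proof of Lemma 7

Condition on weights satisfying (7), and put $\mathbf d=\beta\mathbf u-\mathbf w$. Fix $s,t$ in one cluster with $v_s\ge v_t$.

The set $\mathcal B=\{|Z_{st}|\le3\}$ is contained in (5) and is invariant under exchanging $g_s$ and $g_t$. Thus the restriction of $\mathcal D_{n,\mathbf w}$ to $\mathcal B$ is invariant too. The exchange preserves the number of participants, and hence $\Psi$. With $X=\mathbf g^T\mathbf u$, averaging over the exchange gives

$$E_{\mathbf w}\zeta_{st}=\tfrac12E_{\mathbf w}\Big[1_{\mathcal B}(g_s-g_t)\Big(\Psi(X)-\Psi\big(X-(g_s-g_t)(v_s-v_t)\big)\Big)\Big].$$

The integrand is nonnegative because $\Psi$ is increasing. On the event in Lemma 4(iv), $|X|\le(5+9)/\beta\le14K$, so the integrand is at least $2a(14K+2)(v_s-v_t)$. Therefore, for a constant $c_4>0$,

$$E_{\mathbf w}\zeta_{st}\ge c_4p(v_s-v_t).$$

We have $|\zeta_{st}|\le2$, and Lemma 4(ii) gives $E_{\mathbf w}\zeta_{st}^2\le Cp$. By Bernstein's inequality, after $\lceil CL/(p\epsilon^2)\rceil$ games all the averages differ from their means by less than $c_4p\epsilon/2$, with probability at least $1-\delta/2$.

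Declare $s$ above $t$ if the average of $\zeta_{st}$ is at least $c_4p\epsilon/2$. Since $\zeta_{ts}=-\zeta_{st}$, this happens only if $v_s>v_t$. It does happen if $v_s-v_t\ge\epsilon$. Finally, $1/p=\max(1,N/r)\le1+|A|/r$. Adding the games of Lemma 6 proves the bound. ∎

## Appendix F. Proof of Theorem 1

The failure probabilities in Algorithm 2 sum to less than $\delta$. Suppose no call fails, so all declared orders are correct.

Fix a family and let $A_j$ be the set used at stage $j$. A remaining individual has an undecided partner, so every nonempty remaining cluster has at least two members. Because $\epsilon_j^{-2}\ge r$, stage $j$ uses at most

$$C\Big(1+\frac{|A_j|}r\Big)\epsilon_j^{-2}\log\frac k{\delta_j}$$

games. For $j=0$ this is at most $CkL$.

For $j\ge1$, membership of $s$ in $A_j$ implies $\Delta_s<\epsilon_{j-1}$. Hence every stage reached has $j\le1+\max(0,\log_2(1/\Delta))$, and

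$$\log(k/\delta_j)\le C\big(L+\log\log(3+1/\Delta)\big).$$

For any $x>0$,

$$\sum_{j\ge1:\ \epsilon_{j-1}>x}\epsilon_j^{-2}\le\frac{16}{3x^2}.$$

Apply this with $x=\Delta$ to the term $1$, and with $x=\Delta_s$ to each individual's contribution to $|A_j|/r$. Summing over the constant number of families and adding the cost of Lemma 5 proves (a).

For (b), discard clusters of size one and apply Lemma 7 once to each family, with accuracy $\epsilon$ and error probability $\delta/(2f)$. If no call fails, the declared orders agree with $\mathbf v$ and cover every gap of at least $\epsilon$. Any ranking extending them is $\epsilon$-accurate. ∎

## Appendix G. Proof of Theorem 8

Divide the individuals into four parts of nearly equal size, each with at least $2r$ members. It suffices to rank each of the six unions of two parts. Restricting to a union can only increase the gaps. Fix one union and use the other two parts as reserves.

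We first show how to find, within one reserve part, a $j$-against-$j$ comparison $\mathbf f$ with $|\mathbf f^T\mathbf v|\le1+2D$, for any $j\le r$, using only full-size games. A smaller comparison cannot be played directly, so we need to evaluate it with padding.

**Initial padding.** Take $r$ disjoint pairs in a part and place each pair on opposite sides. Reversing the pairs one at a time gives a path from this comparison to its negative. Its value $\mathbf g^T\mathbf v$ changes by at most $2D$ per step. A majority of $CL$ games gives a sign label, which is correct whenever the value has magnitude at least one. Label one endpoint, give the other the opposite label, and bisect. This finds neighbors with opposite labels. The one labeled positive has value in $(-1,1+2D)$. We call this procedure *bisection*. It gives a balanced comparison of size $r$ in $C L\log(2r)$ games.

**Padding of other sizes.** Fix $1\le j<r$. Take a path $\mathbf f_0,\dots,\mathbf f_j=-\mathbf f_0$ of size-$j$ comparisons in one reserve part. Take a path $\mathbf h_0,\dots,\mathbf h_{r-j}=-\mathbf h_0$ of size-$(r-j)$ comparisons in the other. Write $x_i$ and $y_l$ for their values. The comparisons $\mathbf f_i+\mathbf h_l$ and $\mathbf f_i-\mathbf h_l$ have full size, so we can label both.

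- If both labels are positive, then $x_i\pm y_l>-1$, so $x_i>|y_l|-1$. If both are negative, then $x_i<1-|y_l|$. In these cases give $\mathbf f_i$ the common label.
- If the labels differ, the same inequalities hold with $x_i$ and $y_l$ interchanged. Give $\mathbf h_l$ the label of $\mathbf f_i+\mathbf h_l$.

Each such *query* therefore labels one of its two comparisons. A positive label certifies a value above $-1$, and a negative label a value below $1$. The magnitude of the unlabeled value is less than that of the labeled value plus one.

Run bisection on the two paths together, querying the points that each currently needs. Every query advances one of them, so after $O(\log 2r)$ queries one finishes. Its output has magnitude at most $1+2D$.

If the path of size $j$ finishes, we are done. Otherwise we have a comparison $\mathbf h$ of size $r-j$ with value $|y|\le1+2D$. Adding $\pm\mathbf h$ with a random sign to $\mathbf f_i$ gives the winning probability

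$$\tfrac12\big(F_{2r}(x_i+y)+F_{2r}(x_i-y)\big).$$

As a function of $x_i$, this satisfies (A) with lower envelope $a(\cdot+1+2D)$. We can thus label any $\mathbf f_i$ with $CL$ games and complete its bisection. In either case, a balanced comparison of size $j$ costs $CL\log(2r)$ games.

**Simulation.** Let $h=\lceil\sqrt r\rceil$. In the first reserve part, prepare balanced comparisons for all multiples of $h$ up to $r$. In the second, prepare them for sizes $1,\dots,h-1$. The total cost is at most $C\sqrt r\log(2r)L\le CkL$. Combining at most one from each part gives a padding of every size from $0$ to $r$, with value of magnitude at most $2+4D$.

Whenever Algorithm 2 requests a $j$-against-$j$ game in the union, add the padding of size $r-j$ with a random sign. If the padding has value $T_j$, a comparison of value $x$ is won with probability

$$\tfrac12\big(F_{2r}(x+T_j)+F_{2r}(x-T_j)\big).$$

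These functions depend only on the requested size and satisfy (A) with envelope $a(\cdot+2+4D)$. Theorem 1(a), with error probability $\delta/12$ for each union, completes the proof. ∎

## Appendix H. Proof of Theorem 9

Fix $v_1=1/2$. For $s\ne1$, compare the hypotheses $v_s=1/2+\epsilon$ and $v_s=1/2-\epsilon$. Under both, draw the remaining abilities independently and uniformly from $[0,1]$.

The event that $s$ is ranked above $1$ has probability at least $1-\delta$ under the first hypothesis and at most $\delta$ under the second. As in (9), the divergence between the joint laws of the remaining abilities, the schedule and the outcomes is at least $\frac18\log(1/\delta)$.

For logistic $F$ and $|x-y|=2\epsilon\le1$,

$$\mathrm{kl}(F(x),F(y))\le\tfrac12(x-y)^2\max_{|z-x|\le1}F'(z)\le2e\,\epsilon^2F'(x).$$

Consider a scheduled comparison with $\ell$ participants, including $s$. The schedule is independent of the abilities, so its value $x$ contains a signed sum of at least $\ell-2$ independent uniform variables. For $\ell\ge3$, such a sum has density at most $\sqrt{2/(\ell-2)}$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986). Since $\int F'=1$ and $F'\le1/4$, we get $EF'(x)\le C/\sqrt\ell$ for all $\ell$.

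Sum the divergences over $s$. Each comparison contributes at most $C\epsilon^2\sqrt\ell\le C\epsilon^2\sqrt{2r}$. Therefore $(k-1)\log(1/\delta)\le Cm\epsilon^2\sqrt r$. ∎

## Appendix I. Proof of Claim 10

In (a), shifting one participant's ability by $\theta$ gives divergence $\theta^2/2$ per game. The first part of Appendix A applies with $b'=1/2$.

For (b), use the alternatives of Appendix A for those $s$ with $\Delta_s\le1$, taking $\theta\le2$.

Under (2), let $\pi_s$ be $e^{v_s}$ divided by the sum of $e^{v_t}$ over the team of $s$. The derivative of the log odds with respect to $v_s$ has magnitude $\pi_s$, and it grows by a factor of at most $e^2$ along the shift. The divergence of a game is thus at most $e^4\theta^2\pi_s^2/8$, and $\sum_s\pi_s^2\le2$ over its participants.

If $F_j(x)=\Phi(x/\sqrt j)$, the divergence is at most $\theta^2/(2j)$ for each of the $j$ participants.

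In both cases, the coefficients of $\theta^2$ in one game sum to at most an absolute constant. Divide the analogue of (9) by $\theta^2$, let $\theta\downarrow\Delta_s$, and sum over $s$. ∎
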